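# DENUMERABLE MARKOVIAN SEQUENTIAL CONTROL PROCESSES: OPTIMAL STATIONARY RULES AFTER A SMALL CHANGE OF COSTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A system with a denumerable set $I$ of states is observed at times $t=0,1,\ldots$. In state $i$ a decision $k$ is chosen from a non-empty set $A_i$, a real cost $w_{ik}$ is incurred, and the next state is $j$ with probability $q_{ij}(k)$. We write $Y_t$ and $\Delta_t$ for the state and the decision at time $t$, and $q_i(k)$ for the vector $\{q_{ij}(k)\}_{j\in I}$.

A *rule* $R$ assigns to each history ending in a state $i$ non-negative numbers $D_k$, $k\in A_i$, with sum one. These are the probabilities of the next decision. The rule is *non-randomized stationary* if each state has one decision which is always made there. For $0<\alpha<1$ the expected discounted cost is

$$\psi(i,\alpha,R)=E_i^R\sum_{t=0}^\infty\alpha^t w_{Y_t\Delta_t}.$$

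Derman [3] proved that if every $A_i$ is finite and the costs are bounded, then for each $\alpha$ some non-randomized stationary rule minimizes $\psi$ for all $i$. He also observed that neither hypothesis can simply be omitted. Later existence theorems use weaker hypotheses of the same two kinds. Finiteness is replaced by compactness of the decision sets or of the level sets of the cost [14], [8], [7]. Boundedness is replaced by a lower bound [16], a weighted bound [18], or a condition making the distant future uniformly negligible [14], [5]. Without such hypotheses, the known theorems provide nearly optimal stationary rules, or an optimal stationary rule on the assumption that some optimal rule exists. See Blackwell [2], Ornstein [12], van der Wal [17], and the survey [6].

We ask how much of exact optimality survives when both kinds of hypothesis are absent. Suppose, for example, that the $A_i$ are denumerable and the costs arbitrary. We shall show that one arbitrarily small relative change of the costs restores Derman's conclusion *for all discount factors at once*, at every state from which the expected discounted gain is bounded. If the costs are bounded below and the decision sets are closed in the sense given below, the change can be taken uniformly small and dependent on the state alone.

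To treat these cases together, let the pairs $(i,k)$ be partitioned into *blocks* $Z_1,Z_2,\ldots$, where all pairs in a block have the same state. Let weights $\mu_{ik}\ge1$ be given. We assume:

**(A)** If $(i,k_l)$, $l=1,2,\ldots$, lie in one block, $w_{ik_l}\to a$ and $\mu_{ik_l}\to b$ with $a,b$ finite, and $q_i(k_l)\to p$ in $\ell^1$, then the block contains a pair $(i,k)$ with $w_{ik}\le a$, $\mu_{ik}=b$ and $q_i(k)=p$.

**(B)** There is a constant $C\ge0$ such that $w_{ik}\ge-C\mu_{ik}$ for all $i,k$.

Condition (A) asks only that the blocks be closed. It does not ask that any sequence have a convergent subsequence. For a bounded sequence $u=\{u_n\}$ set

$$w^u_{ik}=w_{ik}+u_n\mu_{ik},\qquad (i,k)\in Z_n,$$

and let $\psi^u$ be the corresponding discounted cost. Writing $\mu_t=\mu_{Y_t\Delta_t}$, set

$$G_\alpha(i)=\sup_R E_i^R\sum_{t=0}^\infty\alpha^t\mu_t,\qquad I_\alpha=\{i:G_\alpha(i)<\infty\}.$$

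By (B), $\psi^u(i,\alpha,R)$ is well defined in $(-\infty,\infty]$ for $i\in I_\alpha$. The two principal cases are these.

*Case I.* Each $A_i$ is finite or denumerable and the costs are arbitrary. Take single pairs as blocks and $\mu_{ik}=1+w_{ik}^-$, where $w^-=\max(-w,0)$ is the gain. Then (A) and (B) hold automatically. The statement $I_\alpha=I$ amounts to the general convergence condition of [6].

*Case II.* The $A_i$ are arbitrary, the costs are bounded below, and each set $\{(w_{ik},q_i(k)):k\in A_i\}$ is closed in $\mathbb R\times\ell^1$. Take one block for each state and $\mu_{ik}=1$. Then (A) and (B) hold, $I_\alpha=I$ for every $\alpha$, and $w^u-w$ depends only on the state.

The idea of obtaining a minimum by a small perturbation comes from the variational principles. The closest is that of Stegall [15], which applies to $\ell^1$. Deville and Revalski [4] showed that the exceptional sets in such principles can be $\sigma$-porous, and Ioffe and Zaslavski [9] treated generic existence in the calculus of variations. In [13], Ekeland's principle is used to obtain uniqueness of discounted optimal rules. For a single $\alpha$, our Theorem 2 is a result of this familiar type. Theorem 1, the main result, needs a different argument, because the perturbations that work for all $\alpha$ may form a set of the first category in $c_0$ (Example 1).

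## 2. Existence Theorems

**Theorem 1.** *Assume (A) and (B). There is a strictly increasing integer-valued function $g$, with $g(n)>n$, which has the following property. Let $u_n=\lambda-\varepsilon_n$, where $\lambda$ is real and $\{\varepsilon_n\}$ is positive, non-increasing, tends to zero, and satisfies*

$$\kappa=\inf_n\ \varepsilon_{g(n)}/\varepsilon_n>0. \tag{1}$$

*Then for every $\alpha$, $0<\alpha<1$, there is a non-randomized stationary rule $R_\alpha$ such that*

$$\psi^u(i,\alpha,R_\alpha)=\min_R\psi^u(i,\alpha,R),\qquad i\in I_\alpha. \tag{2}$$

Such $u$ can be arbitrarily small and tend to zero. Let $g^m$ be the $m$-th iterate of $g$, let $\eta>0$, and take $\lambda=0$ and $\varepsilon_n=\eta2^{-m}$ for $g^m(1)\le n<g^{m+1}(1)$. Then $\kappa=1/2$ and $\|u\|=\sup_n|u_n|=\eta$.

*Proof.* There are three steps. We first reduce (2) to a tightness property of minimizing sequences, then construct $g$, and finally show that (1) forces tightness.

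For $i\in I_\alpha$ put

$$x_n(\alpha,R)=E_i^R\sum_t\alpha^t\mu_t\,1\{(Y_t,\Delta_t)\in Z_n\},\qquad T_N(\alpha,R)=\sum_{n>N}x_n(\alpha,R).$$

The initial state is suppressed in this notation. The vector $x=\{x_n\}$ has $\ell^1$ norm $\|x\|\le G_\alpha(i)$, and $\psi^u=\psi+\sum_nu_nx_n$.

Let $V^u(i,\alpha)=\inf_R\psi^u(i,\alpha,R)$. This exceeds $-\infty$, and whether it is finite does not depend on $u$. When it is finite, a sequence $\{R_l\}$ is called *minimizing* if $\psi^u(i,\alpha,R_l)\to V^u(i,\alpha)$. A sequence is *tight* if $\sup_lT_N(\alpha,R_l)\to0$ as $N\to\infty$. Since $T_N$ decreases to zero for each single rule, a sequence which is not tight admits a $\theta>0$ such that

$$\text{for every } N,\quad T_N(\alpha,R_l)>\theta\ \text{ for infinitely many } l. \tag{3}$$

**Lemma 1.** *Fix $\alpha$ and a bounded $u$. Suppose that at each $i\in I_\alpha$ with $V^u(i,\alpha)<\infty$ every minimizing sequence is tight. Then (2) holds for some non-randomized stationary rule.*

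*Proof.* The costs $w^u$ satisfy (A), and satisfy (B) with a larger constant. We may therefore take $u=0$. We also drop $\alpha$ from the notation.

Making decision $k$ and then using rules which nearly attain the suprema $G(j)$ gives

$$\mu_{ik}+\alpha\sum_jq_{ij}(k)G(j)\le G(i).$$

Thus the process cannot leave $I_\alpha$, and $\mu_{ik}\le G(i)$. We discard the other states. Since $V\ge-CG$, the negative parts of all the sums below are summable.

A history includes its initial state, so there is a rule $R_l^*$ with $\psi(j,R^*_l)\le V(j)+1/l$ for all $j$. Conditioning on the first step, and using $R_l^*$ as a continuation, we obtain

$$V(i)=\inf_k\Big\{w_{ik}+\alpha\sum_jq_{ij}(k)V(j)\Big\}. \tag{4}$$

The weights are bounded on any finite union of blocks. Hence, for a tight sequence $\{R_l\}$ and $\eta>0$, there is a $B<\infty$ such that for all $l$ and all events $\Gamma_0,\Gamma_1,\ldots$,

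$$E_i^{R_l}\sum_t\alpha^t\mu_t1_{\Gamma_t}\le\eta+B\sum_t\alpha^tP_i^{R_l}(\Gamma_t). \tag{5}$$

We show that the infimum in (4) is attained. This is trivial if $V(i)=\infty$. Otherwise choose $k_l$ approaching the infimum, and let $R_l$ make decision $k_l$ and then start $R_l^*$. This sequence is minimizing, and therefore tight.

Because $\mu\ge1$, the term $t=0$ of $T_N$ shows that the pairs $(i,k_l)$ lie in finitely many blocks. The term $t=1$ shows that the probability vectors $q_i(k_l)$ are tight. Passing to a subsequence, we may suppose that the pairs lie in one block, that $q_i(k_l)\to p$ in $\ell^1$, and that $\mu_{ik_l}$ converges.

Let $F$ be a finite set of states. We have $V(j)^-\le\psi(j,R_l^*)^-+1/l$. So (B) and (5), with $\Gamma_t=\{Y_1\notin F\}$, give

$$\alpha\sum_{j\notin F}q_{ij}(k_l)V(j)^-\le\frac1l+C\eta+\frac{CB}{1-\alpha}\sum_{j\notin F}q_{ij}(k_l).$$

Taking $\eta$ small and then $F$ large, we see that $\sum_jq_{ij}(k_l)V(j)^-\to\sum_jp_jV(j)^-<\infty$. Fatou's lemma, applied to the positive parts, now yields

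$$\liminf_l\sum_jq_{ij}(k_l)V(j)\ge\sum_jp_jV(j)>-\infty.$$

It follows that $w_{ik_l}$ is bounded above. It is bounded below by $-CG(i)$. A limit point $a$ satisfies $a+\alpha\sum_jp_jV(j)\le V(i)$, and (A) supplies a decision attaining (4).

Let $R_0$ be a non-randomized stationary rule which attains (4) at every state. We finish with Blackwell's device [1], which is also used in [3]. Let $V(i)<\infty$, and now let $R_l$ follow $R_0$ for $l$ steps and then start $R_l^*$. Iterating (4) gives $\psi(i,R_l)\le V(i)+1/l$, so this sequence too is tight. Apply (5) with $\Gamma_t$ empty for $t<l$ and certain for $t\ge l$. The result is

$$E_i^{R_0}\sum_{t<l}\alpha^tw_{Y_t\Delta_t}\le V(i)+\frac1l+C\eta+\frac{CB\alpha^l}{1-\alpha}.$$

Letting $l\to\infty$ and then $\eta\to0$ gives $\psi(i,R_0)\le V(i)$. Where $V(i)=\infty$, every rule is optimal. The lemma is proved.

We turn to the construction of $g$. Fix a state $i$ for which $\Lambda_i=\{\alpha:i\in I_\alpha\}$ is not empty. This set is an interval with left endpoint $0$. If $0<b<\sup\Lambda_i$, choose $\alpha_0\in\Lambda_i$ with $\alpha_0>b$. Then for all rules $R$,

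$$\|x(\alpha,R)-x(\alpha',R)\|\le|\alpha-\alpha'|\,G_{\alpha_0}(i)\sup_t\,tb^{t-1}\alpha_0^{-t},\qquad\alpha,\alpha'\in(0,b]. \tag{6}$$

The costs need not satisfy any such estimate, since no upper bound has been imposed on them. We use instead the fact that

$$c(\alpha,R)=E_i^R\sum_t\alpha^t(w_{Y_t\Delta_t}+C\mu_t)\in[0,\infty]$$

is non-decreasing in $\alpha$.

Put $\delta_N=1/N!$, and let $y_N=(\|x\|,x_1,\ldots,x_N)$. We give $\mathbb R^{N+1}$ the $\ell^1$ norm, written $|\cdot|$. Say that an integer $M$ *serves* $(\alpha,N)$ at $i$ if for every $R$ with $c(\alpha,R)\le N$ there is an $R'$ with

$$c(\alpha,R')\le c(\alpha,R)+\delta_N,\qquad|y_N(\alpha,R')-y_N(\alpha,R)|\le\delta_N,\qquad T_M(\alpha,R')\le\delta_N. \tag{7}$$

If $M$ serves, so does every larger integer.

**Lemma 2.** *(a) For each $\alpha\in\Lambda_i$ and each $N$, some $M$ serves $(\alpha,N)$.*

*(b) For each $N$ and each $b$ with $0<b<\sup\Lambda_i$, there is a finite set $S\subset(0,b]$ with the following property. For every $d>0$, a single $M$ serves $(\alpha,N)$ for all $\alpha\in(0,b]$ at distance at least $d$ from $S$.*

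*Proof.* We prove (b). Let $\delta=\delta_N/5$. By (6), we can divide $(0,b]$ into finitely many intervals $J$ on each of which $x(\cdot,R)$ varies by at most $\delta$, for every $R$. Choose $\alpha_J\in J$. The vectors $y_N(\alpha_J,R)$ form a bounded set. So, for each $J$, the rules can be divided into finitely many classes $Q$ within which these vectors differ by at most $\delta$.

For integers $m$ with $1\le m\le1+N/\delta$, set

$$W(J,Q,m)=\{\alpha\in J:\ c(\alpha,R)<m\delta\ \text{ for some }R\in Q\}.$$

Let $S$ consist of the suprema of those of these finitely many sets which are not empty.

Given $d$, choose in each non-empty $W=W(J,Q,m)$ a point $\alpha_W>\sup W-d$, and a rule $R_W\in Q$ with $c(\alpha_W,R_W)<m\delta$. Choose $M$ so that $T_M(\alpha_J,R_W)\le\delta$ for all these finitely many choices.

Now let $\alpha\in J$ be at distance at least $d$ from $S$, and let $c(\alpha,R)\le N$. Let $Q$ be the class of $R$, and define $m$ by $(m-1)\delta\le c(\alpha,R)<m\delta$. Then $\alpha\in W=W(J,Q,m)$, so that $\alpha\le\sup W-d<\alpha_W$. By monotonicity,

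$$c(\alpha,R_W)\le c(\alpha_W,R_W)<m\delta\le c(\alpha,R)+\delta.$$

Passing from $\alpha_J$ to $\alpha$ changes each $y_N$ by at most $2\delta$ and each $T_M$ by at most $\delta$. Thus (7) holds with $R'=R_W$.

For (a), use the same argument with $J=\{\alpha\}$ and $\alpha_W=\alpha$.

**Lemma 3.** *There is a strictly increasing $g$, with $g(N)>N$, such that for every $i$ and every $\alpha\in\Lambda_i$ the integer $g(N)$ serves $(\alpha,N)$ at $i$ for infinitely many $N$.*

*Proof.* It is enough to find, for each $i$, a function $g_i$ with the last property. We can then choose $g(N)\ge g_i(N)$ for the first $N$ states $i$.

Let $b_N$ increase strictly to $\sup\Lambda_i$. Choose finite sets $S_1\subset S_2\subset\cdots\subset\Lambda_i$ such that $S_N$ contains the set given by Lemma 2(b) for $N$ and $b_N$. If $\Lambda_i$ has a largest point, include it in $S_1$. Choose positive numbers $d_N$ decreasing to zero such that distinct points of $S_{N+1}$ are at least $2d_N$ apart. By Lemma 2, there is an integer $g_i(N)$ which serves $(\alpha,N)$ for all $\alpha\in S_N$, and for all $\alpha\in(0,b_N]$ at distance at least $d_N$ from $S_N$.

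Suppose that $\alpha\in\Lambda_i$ and that $g_i(N)$ fails to serve $(\alpha,N)$ for all large $N$. Then $\alpha$ belongs to no $S_N$, and in particular $\alpha<\sup\Lambda_i$. For all large $N$ we therefore have $\alpha\le b_N$, and there is an $s_N\in S_N$ with $|\alpha-s_N|<d_N$.

The points $s_N$ and $s_{N+1}$ both belong to $S_{N+1}$ and are less than $2d_N$ apart, so they coincide. Hence $s_N$ is eventually constant. Since $d_N\to0$, the constant is $\alpha$. This contradicts $\alpha\notin S_N$, and proves the lemma.

The last step is borrowed from Diophantine approximation, where it shows that an irrational number cannot be approximated too well at every scale (see Khintchine [11]).

**Lemma 4.** *Let $g$ be as in Lemma 3 and $u$ as in Theorem 1. For every $\alpha$ and every $i\in I_\alpha$ with $V=V^u(i,\alpha)<\infty$, every minimizing sequence is tight.*

*Proof.* We suppress $i$ and $\alpha$. For every rule,

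$$\psi^u(R)=c(R)+(\lambda-C)\|x(R)\|-\sum_n\varepsilon_nx_n(R). \tag{8}$$

Suppose that $\{R_l\}$ is minimizing and not tight. By (3), we may pass to a subsequence with $T_l(R_l)>\theta>0$. By (8), $c(R_l)$ is bounded. Passing to a further subsequence, we may suppose that

$$c(R_l)\to\bar c,\qquad\|x(R_l)\|\to\bar x,\qquad x_n(R_l)\to\xi_n\quad(n=1,2,\ldots).$$

Then $\bar x-\sum_{n\le N}\xi_n\ge\theta$ for every $N$, and in particular $\sum_n\xi_n<\infty$. Since $\varepsilon_n\to0$ and the norms $\|x(R_l)\|$ are bounded, (8) gives

$$V=\bar c+(\lambda-C)\bar x-\sum_n\varepsilon_n\xi_n. \tag{9}$$

Take an $N>\bar c$ such that $g(N)$ serves $(\alpha,N)$. Applying (7) to $R_l$ with $l$ large, we obtain a rule $R'$ with

$$c(R')\le\bar c+2\delta_N,\qquad|y_N(R')-(\bar x,\xi_1,\ldots,\xi_N)|\le2\delta_N,\qquad T_{g(N)}(R')\le\delta_N.$$

Consequently

$$\sum_{N<n\le g(N)}x_n(R')\ge\theta-3\delta_N.$$

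Let $L=2+2\max(|\lambda-C|,\varepsilon_1)$. From (8), (9) and the monotonicity of $\varepsilon_n$,

$$\psi^u(R')-V\le L\delta_N+\varepsilon_N\sum_{n>N}\xi_n-\varepsilon_{g(N)}(\theta-3\delta_N).$$

The left side is non-negative. Dividing by $\varepsilon_{g(N)}$ and using (1), we get

$$\theta\le\frac{L\delta_N}{\varepsilon_{g(N)}}+\frac1\kappa\sum_{n>N}\xi_n+3\delta_N. \tag{10}$$

Now $\varepsilon_{n+1}\ge\varepsilon_{g(n)}\ge\kappa\varepsilon_n$, so that $\varepsilon_{g(N)}\ge\kappa^N\varepsilon_1$. As $\delta_N=1/N!$, the right side of (10) tends to zero. But by Lemma 3, (10) holds for infinitely many $N$. This contradiction proves the lemma.

Lemmas 1 and 4 together prove Theorem 1.

The next theorem gives conditions under which almost any perturbation will do. A subset of a Banach space is *porous* if, for some $\gamma>0$, every ball of radius $r>0$ contains a ball of radius $\gamma r$ which misses the subset. A countable union of porous sets is *$\sigma$-porous*; such a set is of the first category. Let $\mathcal E_\alpha$ be the set of $u\in\ell^\infty$ for which no non-randomized stationary rule satisfies (2). As usual, $c_0$ is the space of sequences tending to zero.

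**Theorem 2.** *Assume (A) and (B).*

*(a) For each $\alpha$, the set $\mathcal E_\alpha$ is $\sigma$-porous in $\ell^\infty$, and $\mathcal E_\alpha\cap c_0$ is $\sigma$-porous in $c_0$.*

*(b) If $|w_{ik}|\le C\mu_{ik}$ for all $i,k$, the same is true of $\bigcup_{0<\alpha<1}\mathcal E_\alpha$.*

*(c) If every $A_i$ is finite and the weights are bounded, every $\mathcal E_\alpha$ is empty.*

Part (c) is the known case [3], [16]. With $\mu=1$ and $u=0$ it contains Derman's theorem.

*Proof.* Fix $i$. Let $J$ be a single point of $\Lambda_i$ at which the minimal cost is finite. Under the hypothesis of (b), we also allow $J=(0,b]$ with $b<\sup\Lambda_i$. Put $G=\sup_{\alpha\in J}G_\alpha(i)<\infty$.

For $\eta>0$, let $\mathcal E(i,J,\eta)$ be the set of $u$ such that, for some $\alpha\in J$, some minimizing sequence has $\limsup_lT_N(\alpha,R_l)>\eta$ for every $N$. By Lemma 1 and (3), the sets in (a) and (b) are covered by countably many sets of this form. We show that each is porous.

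Let $u\in\ell^\infty$ and $r>0$, and put $v_n=u_n-r$. There is an $N$ such that for every $\alpha\in J$ some rule $R$ satisfies

$$\psi^v(i,\alpha,R)+rT_N(\alpha,R)\le V^v(i,\alpha)+r\eta/2. \tag{11}$$

If $J$ is a point, take a nearly optimal $R$ and then $N$ large. If $J=(0,b]$, the estimate (6) and its analogue for $\psi^v$, valid because $|w^v|\le(C+\|v\|)\mu$, show that $x$ and $\psi^v$ are Lipschitz in $\alpha$ uniformly in $R$. It then suffices to use nearly optimal rules at the points of a fine finite grid.

Define $u'_n=u_n-r$ for $n\le N$ and $u'_n=u_n$ for $n>N$. Then $\psi^{u'}=\psi^v+rT_N$. Suppose that $\|u''-u'\|\le r\eta/(4G)$. For $\alpha\in J$, (11) gives

$$V^{u''}(i,\alpha)\le V^v(i,\alpha)+3r\eta/4,$$

while every rule satisfies

$$\psi^{u''}(i,\alpha,R)\ge V^v(i,\alpha)+rT_N(\alpha,R)-r\eta/4.$$

Every minimizing sequence for $u''$ therefore has $\limsup_lT_N\le\eta$. So the ball of radius $r\eta/(4G)$ about $u'$ misses $\mathcal E(i,J,\eta)$. Since $\|u'-u\|=r$, and $u'\in c_0$ whenever $u\in c_0$, this proves (a) and (b).

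For (c), induction on $t$ shows that for each $i$, $t$ and $\eta>0$ there is a finite set which contains $(Y_t,\Delta_t)$ with probability at least $1-\eta$ under every rule. As the weights are bounded, $\sup_RT_N\to0$, and Lemma 1 applies.

## 3. Counter-Examples

In Examples 1 and 2 we are in Case II, and we regard $u$ as a function of the state.

**Example 1.** *The upper bound on the costs in Theorem 2(b) cannot be omitted, even for non-negative costs and deterministic transitions.*

Let $r_1,r_2,\ldots$ enumerate the rationals in $(0,1/2)$, and let $H(a)=\sum_{j:\,r_j\le a}2^{-j}$. The function $H$ is right-continuous. The states are $a_m$ and $(j,t)$, for $m,j,t\ge1$. At $a_m$ the decisions are the integers $j\ge m$. Decision $j$ costs $H(r_j)$ and leads to $(j,1)$. From $(j,t)$ the system moves to $(j,t+1)$ at cost $2^{-j}t^{-2}r_j^{-t}$. The total discounted cost of decision $j$ is thus infinite if $\alpha>r_j$. Otherwise it lies between $H(r_j)$ and $H(r_j)+2^{1-j}$.

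The points $r_1,\ldots,r_N$ cut $(0,1/2)$ into open intervals, which we call $N$-intervals. Choose $h(N)$ so that each $N$-interval contains an $r_l$ with $l\le h(N)$. Put $\sigma_N(u)=\sup\{|u(j,t)|:j>N,\ t\ge1\}$ and

$$\Omega=\{u\in c_0:\ \sigma_N(u)<2^{-h(N)}\text{ for infinitely many }N\}.$$

This is a $G_\delta$ set containing all finitely supported $u$, so its complement is of the first category. We show that each $u\in\Omega$ fails for some $\alpha$.

Among the $N$ with $\sigma_N(u)<2^{-h(N)}$ we select $N_1<N_2<\cdots$, together with $N_m$-intervals $J_m$. The first choice is arbitrary. Given $J_m$, pick $r_{l_m}\in J_m$ with $l_m\le h(N_m)$. Then take $N_{m+1}\ge l_m$ so large that the $N_{m+1}$-interval with right endpoint $r_{l_m}$ has its closure in $J_m$. Call that interval $J_{m+1}$. There is a point $\alpha$ common to all the $J_m$.

Start at $a_{N_1+1}$, and ignore the term $u(a_{N_1+1})$, which is common to all rules. Let $N_m<j\le N_{m+1}$. Since $r_j\notin J_{m+1}$, either $r_j<\alpha$ or $r_j\ge r_{l_m}>\alpha$. In the first case decision $j$ has infinite cost. In the second, as $\alpha/(1-\alpha)<1$, its perturbed cost is at least

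$$H(\alpha)+2^{-l_m}-\sigma_{N_m}(u)>H(\alpha).$$

On the other hand, the perturbed costs tend to $H(\alpha)$ along any sequence of $r_j$ decreasing strictly to $\alpha$. Thus no rule is optimal.

The $u\in c_0$ which work for all $\alpha$ therefore form a set of the first category. They are nevertheless dense, by Theorem 1 applied to the costs $w^v$, $v\in c_0$.

**Example 2.** *No bounded perturbation, even a random one, works for all processes.*

Let the states be $a_m$ and $b_j$, for $m,j\ge1$, the $b_j$ being absorbing with zero cost. For each $n$ let $p^n$ be a finitely supported probability vector on $\{b_j:j\ge n\}$. At $a_m$ the decisions are the integers $n\ge m$. Decision $n$ costs $1/n$ and has transition law $p^n$. Suppose that for some $z$

$$\sum_jp^n_j\,u(b_j)=z+o(1/n). \tag{12}$$

Then, whatever $\alpha$, the perturbed cost of decision $n$ eventually lies strictly above its limit. So there is no optimal rule from $a_m$ when $m$ is large.

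Every finitely supported $u$ satisfies (12). Hence the exceptional set of Theorem 2 can be dense in $c_0$.

Next let $u$ be random, with any given distribution for which $\|u\|\le1$. A subsequence of the variables $u(b_j)$ converges weakly in $L^2$ to some $z$. By Mazur's lemma, the $p^n$ can be chosen so that the left side of (12) is within $2^{-n}$ of $z$ in $L^2$. Then (12) holds almost surely. In particular, the function $g$ in Theorem 1 must depend on the process.

**Example 3.** *The remaining restrictions cannot simply be omitted.*

For (A), let decision $n$ at some state cost $1/n$, all these decisions having the same transition law. No perturbation depending only on the state produces an optimal rule.

For the restriction to $I_\alpha$, take the example in Section 3 of [3], with $\mu=1+w^-$. There the costs are non-positive and the infimum is $-\infty$, while each non-randomized stationary rule has finite cost. The last two facts persist whenever $\|u\|<1$.

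For denumerability, take one initial state and a continuum $[0,1)$ of absorbing states with zero cost. The initial decisions are the dyadic intervals. Each costs its length and leads to a point uniformly distributed over it. Distinct transition laws are at $L^1$ distance at least one, so the analogue of (A) in that norm holds. Yet whatever bounded measurable function of the state is added to the costs, each interval is strictly worse than one of its two halves.

## 4. Remarks

Our theorems concern perturbed costs, and beyond the compact case some costs must be excluded. Indeed, suppose that for one $\alpha$ every bounded cost depending only on the state admits an optimal non-randomized stationary rule. Given a bounded function $v$ on $I$, take the cost

$$w_i=v_i-\alpha\inf_k\sum_jq_{ij}(k)v_j.$$

Then $v$ is the unique bounded solution of (4), hence the minimal cost, and the optimal rule attains each of these infima. So every continuous linear functional on $\ell^1$ attains its infimum on the closed convex hull of $\{q_i(k):k\in A_i\}$. James's theorem [10] states that a closed bounded convex set with this property is weakly compact. In $\ell^1$ it is then compact in norm, by Schur's theorem.

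Exact optimality for nearby costs implies uniform near-optimality for the given ones. From (2),

$$\psi(i,\alpha,R_\alpha)\le\inf_R\psi(i,\alpha,R)+2\|u\|\,G_\alpha(i),\qquad i\in I_\alpha.$$

For discounted processes satisfying (A) and (B), Theorem 1 thus yields bounds of the kind found in [2], [12] and [17].

Derman also asked about the average cost per unit time. Our theorems have no counterpart for that criterion without further hypotheses, even with two decisions and bounded costs. At state $n=1,2,\ldots$ let one decision lead to $n+1$. Let the other lead to an absorbing state $0$ with probability $1-1/n$, and otherwise to a second absorbing state. Let the cost be zero at state $0$ and one elsewhere. After any perturbation of supremum norm less than $1/2$, the infimum of the average cost is the perturbed cost of state $0$. No rule attains it, because every rule has a positive probability of never reaching that state.

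## References

[1] Blackwell, D. (1962). Discrete dynamic programming. *Ann. Math. Statist.* 33, 719–726.

[2] Blackwell, D. (1965). Discounted dynamic programming. *Ann. Math. Statist.* 36, 226–235.

[3] Derman, C. (1964). Markovian sequential control processes—denumerable state space. Technical Report 23, Statistical Engineering Group, Columbia University. Also *J. Math. Anal. Appl.* 10 (1965), 295–302.

[4] Deville, R. and Revalski, J. P. (2000). Porosity of ill-posed problems. *Proc. Amer. Math. Soc.* 128, 1117–1124.

[5] Dufour, F. and Genadot, A. (2017). On the expected total reward with unbounded returns for Markov decision processes. arXiv:1712.07874.

[6] Feinberg, E. A. (2002). Total reward criteria. Chapter 6 of *Handbook of Markov Decision Processes*. Kluwer.

[7] Feinberg, E. A. and Kasyanov, P. O. (2021). MDPs with setwise continuous transition probabilities. arXiv:2103.13256.

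[8] Feinberg, E. A., Kasyanov, P. O. and Zadoianchuk, N. V. (2012). Average cost Markov decision processes with weakly continuous transition probabilities. *Math. Oper. Res.* 37, 591–607.

[9] Ioffe, A. D. and Zaslavski, A. J. (2000). Variational principles and well-posedness in optimization and calculus of variations. *SIAM J. Control Optim.* 38, 566–581.

[10] James, R. C. (1964). Weakly compact sets. *Trans. Amer. Math. Soc.* 113, 129–140.

[11] Khintchine, A. (1926). Über eine Klasse linearer diophantischer Approximationen. *Rend. Circ. Mat. Palermo* 50, 170–195.

[12] Ornstein, D. (1969). On the existence of stationary optimal strategies. *Proc. Amer. Math. Soc.* 20, 563–569.

[13] Ortega-Gutiérrez, R. I., Montes-de-Oca, R. and Lemus-Rodríguez, E. (2016). Uniqueness of optimal policies as a generic property of discounted Markov decision processes: Ekeland's variational principle approach. *Kybernetika* 52, 66–75.

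[14] Schäl, M. (1975). Conditions for optimality in dynamic programming and for the limit of n-stage optimal policies to be optimal. *Z. Wahrsch. Verw. Gebiete* 32, 179–196.

[15] Stegall, C. (1978). Optimization of functions on certain subsets of Banach spaces. *Math. Ann.* 236, 171–176.

[16] Strauch, R. E. (1966). Negative dynamic programming. *Ann. Math. Statist.* 37, 871–890.

[17] van der Wal, J. (1984). On stationary strategies in countable state total reward Markov decision processes. *Math. Oper. Res.* 9, 290–300.

[18] Wessels, J. (1977). Markov programming by successive approximations with respect to weighted supremum norms. *J. Math. Anal. Appl.* 58, 326–335.
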